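# A Depth Hierarchy for Real-Valued Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Dooley et al. (2026) limit the power of softmax transformers with arbitrary real weights by counting connected components. Their method gives polynomial size lower bounds and does not distinguish depth from width. We prove exponential lower bounds that do, for tasks decided exactly on real inputs, with no assumption on weights, precision, margin, masking or position encodings. For every $L$, there is a planning task with $n$ inputs for which $L$-layer transformers need size $2^{\Omega(n^{1/(L+1)}/L)}$. When product units are allowed, the lower bound still holds, while $L+1$ layers of polynomial size suffice. At polynomial size, planning needs $\Omega(\log n/\log\log n)$ layers, and another polynomial-time task needs $\Omega(n/\log^2 n)$ layers. The main tool is a polynomial substitute for Khovanskii's exponential bound, valid for certain families of hypersurfaces. We remove softmax using the Ax–Schanuel theorem and layer normalization using the Hodge index theorem.

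## 1 Introduction

Depth hierarchies for transformers have been proved under limits on numerical precision. Chen et al. (2025) give one for causally masked transformers of small width and precision, and Yang et al. (2025) give one at fixed precision. With exact real arithmetic, even finding a hard task was posed as an open problem (Kozachinskiy et al., 2026).

Dooley et al. (2026) found such a task using the fewnomial bound of Khovanskii (1991): a fixed transformer on $n$ tokens cannot read bit number $\omega(n^4)$ of a real input. Pasten et al. (2026) combined a similar count with Schanuel's conjecture to obtain an inexpressible computable language by diagonalization. The count allows $2^{O(q^2)}$ components to a network with $q$ exponentials, whatever its depth. It therefore cannot show that a polynomial-time task needs superpolynomial size. The same count limits lower bounds for computation trees with transcendental gates (Grigoriev and Vorobjov, 1996) and for sigmoid networks with unrestricted weights (see Li et al., 2026).

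Degree arguments are sensitive to depth (Cucker, 1992; Mulmuley, 1999; Telgarsky, 2016), but two features of transformers obstruct them. Softmax is transcendental. Layer normalization takes a square root at every position, so it can produce exponential algebraic degree in one layer.

We overcome both obstacles. Theorem 3.1 shows that, for certain families of hypersurfaces, a network of size $S$ and depth $\Delta$ behaves like a polynomial of degree $S^{O(\Delta)}$: unless it is zero, it cannot vanish on the whole of a large family. An adversary can then withhold one level of a recursive computation per layer. The adversary is in the style of Valiant (1975) and Erickson (1999), and the recursive task is modeled on Sipser's (1983) functions.

This has the following consequences.

- Deciding whether the optimal success probability of an acyclic Markov decision process exceeds a threshold needs size $2^{n^{\Omega(1)}}$ at constant depth, and depth $\Omega(\log n/\log\log n)$ at polynomial size (Corollary 4.3).
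- With product units, each additional layer gives an exponential saving in size (Proposition 4.4). For transformers without position information, this is witnessed by explicit symmetric languages over finite alphabets (Corollary 5.1).
- A task solvable in $O(n^3)$ arithmetic operations and comparisons needs $\Omega(n/\log^2 n)$ layers at polynomial size. At constant depth it needs that many steps of chain of thought (Corollary 6.3).

All results are unconditional. In particular, they do not use Schanuel's conjecture. Section 6.2 states their limits.

## 2 Background

### 2.1 Notation

Logarithms are base 2. For $A\subseteq[r]=\{1,\dots,r\}$, put $t^A=\prod_{i\in A}t_i$.

**Definition 2.1.** A *program* is a circuit with real inputs and one output. Each gate computes an affine combination with real coefficients, a product of any number of arguments, $1/u$, $\sqrt u$, $e^u$, or the *comparison* $[u>0]\in\{0,1\}$. On the program's domain, arguments of reciprocals must be nonzero and arguments of square roots positive.

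The *size* counts nodes and wires, and the *depth* is the length of a longest path. The number of *rounds* is the largest number of comparisons on a path. A program without comparisons is *smooth*. A program *accepts* an input if its output is positive.

### 2.2 Previous results

**Theorem 2.2** (Ax, 1971). *Let $f_1,\dots,f_m$ be analytic on a connected open subset of $\mathbb R^d$ and linearly independent over $\mathbb Q$ modulo constants. Then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_m,e^{f_1},\dots,e^{f_m})\ \ge\ m+\operatorname{rank}(\partial_jf_i).$$

**Lemma 2.3** (Dvir et al., 2013). *Let $P$ be a nonzero polynomial of degree $D$ in two variables over a field, and let $T$ be a finite subset of the field. The multiplicities of $P$ at the points of $T^2$ sum to at most $D|T|$.*

We also use standard facts about surfaces (Barth et al., 2004). Here $e(\cdot)$ denotes topological Euler characteristic.

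**Theorem 2.4.** *Let $Y$ be a smooth projective complex surface, and let $Y\to\mathbb P^1$ be a fibration with connected fibers of genus $g$.*

1. *(Hodge index theorem.) If $H^2>0$ and $Z\cdot H=0$, then $Z^2\le0$.*
2. *(Zariski's lemma.) If $Z$ is supported in a fiber, then $Z^2\le0$.*
3. *Suppose that $g\ge1$ and no fiber contains a $(-1)$-curve. Then the numbers $e(F)-(2-2g)$, as $F$ ranges over the fibers, are nonnegative and sum to at most $12(\chi(\mathcal O_Y)+g-1)$.*

Part 3 combines Noether's formula with Arakelov's inequality $K_{Y/\mathbb P^1}^2\ge0$.

### 2.3 Transformers

We start from the transformers of Dooley et al. (2026). A layer consists of multi-head softmax attention and a position-wise ReLU feed-forward network (FFNN), with residual connections and layer normalization. The transformer accepts if an affine function of its last vector is positive.

Position $i$ initially holds an affine image of the $i$-th input number plus an arbitrary position vector. Padding positions and any attention mask are allowed. All parameters are arbitrary reals and may depend on the input length.

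We enlarge this model in two ways. Layer normalization is optional, and an FFNN may be any program of depth at most 10 with at most one round and several outputs. This covers ReLU, sigmoid and SwiGLU networks, as well as product units. The *size* $S$ of a transformer is the maximum of its number of positions, its dimension, its number of heads and the sizes of its FFNNs.

**Lemma 2.5.** *An $L$-layer transformer of size $S$ is computed by a program of size $L\cdot S^{O(1)}$ and depth $O(L)$ with at most $L$ rounds. If average-hard attention is also allowed, $2L$ rounds suffice.*

*Proof.* Softmax attention and layer normalization are smooth programs of constant depth, and $\max(0,u)=u\cdot[u>0]$. Hard attention with scores $s_j$ normalizes the weights $\prod_l(1-[s_l-s_j>0])$, which takes one round. ∎

We state our bounds for softmax attention. With hard attention, the bounds on the number of layers are halved.

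## 3 Main result

**Theorem 3.1.** *There is a constant $C_0$ with the following property. Let $F(x,y,t_1,\dots,t_r,\bar s)$ be computed near a point $p$ by a smooth program of size $S\ge2$ and depth $\Delta\ge1$. Suppose that the germ of $F$ at $p$ is nonzero and that*
$$r\ge C_0\Delta\log S.$$
*Let $\mathcal A,\mathcal B,\mathcal G$ each be a set of $2^r$ real polynomials in $\bar s$. Suppose that all the hypersurfaces*
$$y+\beta+(x+\gamma)\,\alpha\,t^A=0\qquad(\alpha\in\mathcal A,\ \beta\in\mathcal B,\ \gamma\in\mathcal G,\ A\subseteq[r])\tag{1}$$
*pass through $p$. Then the restriction of $F$ to one of them has nonzero germ at $p$.*

*Proof sketch.* The full proof is in Appendix B. It has three steps.

First, we replace the output of every exponential gate by its value at one generic point. Let $U$ be spanned by $1$, the output and the arguments of the exponentials in this frozen program. By Ax's theorem, if $F$ vanishes on a hypersurface (1), then so does a nonzero element of $U$.

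Second, the square roots define a cover of the $(x,y)$-plane, possibly of exponential degree. The hypersurfaces are lines in this plane. We show that only polynomially many lines through a suitable point have reducible preimage. For the other lines, taking traces replaces $U$ by a space of polynomials of degree $S^{O(\Delta)}$.

Third, a Wronskian shows that this space is too small to contain a nonzero multiple of each remaining equation. ∎

## 4 Planning

### 4.1 The task

For $\kappa>0$, write $z^\vee=\max(z,\kappa)$ and define a function of $4r+2$ variables:
$$\Phi_\kappa(x,y,\bar a,\bar b,\bar c)=\frac1{2r+2}\Bigl(y+\sum_{i=1}^rb_i^\vee+\Bigl(x+\sum_{i=1}^ra_i^\vee\Bigr)\prod_{i=1}^{2r}c_i^\vee\Bigr).$$
Put $\kappa_0=1/2$ and $\kappa_{\ell+1}=\Phi_{\kappa_\ell}(\kappa_\ell,\dots,\kappa_\ell)$.

**Definition 4.1.** Take the complete $(4r+2)$-ary tree of height $h$. Its $n=(4r+2)^h$ leaves hold inputs in $(0,1)$. A node of height $\ell+1$ applies $\Phi_{\kappa_\ell}$ to the values of its children. The task $\mathsf{plan}_{r,h}$ is to decide whether the value of the root exceeds $\kappa_h$.

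The value of the root is the optimal success probability in an acyclic Markov decision process with $O(n)$ states. A leaf is a step that succeeds with the given probability, and any failure ends the process. An average is a random move, and a product runs subplans in sequence. A maximum is the agent's choice between a subplan and a gamble that succeeds with probability $\kappa_\ell$. The task is also a special case of evaluating an expression over $+$, $\times$ and $\max$.

### 4.2 Lower bound

**Theorem 4.2.** *There is a constant $C_1$ with the following property. A program of size $S\ge n$ and depth $\Delta$ with fewer than $h$ rounds gets $\mathsf{plan}_{r,h}$ wrong on a nonempty open set of inputs, provided that $r\ge C_1(\Delta+h)\log S$.*

*Proof.* Apply a final comparison to the output. The *round* of a comparison is the largest number of comparisons on a path ending at it, so every round is at most $h$.

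A *selection* at a node chooses one of the two arguments of each of its maxima. Fixing the selection makes the node's value a polynomial in the values of its children.

For $\ell=0,\dots,h$, we construct an open set $\Omega_\ell\subseteq(0,1)^n$ and a point $p_\ell\in\Omega_\ell$ such that:

1. every comparison of round at most $\ell$ is constant on $\Omega_\ell$;
2. every internal node of height at most $\ell$ uses a fixed selection on $\Omega_\ell$;
3. at $p_\ell$, every node of height $\ell$ has value $\kappa_\ell$.

Start with $\Omega_0=(0,1)^n$ and $p_0=(1/2,\dots,1/2)$. Suppose that $\Omega_\ell$ and $p_\ell$ are given.

*The next comparisons.* By (1), the arguments of the comparisons of round $\ell+1$ are computed on $\Omega_\ell$ by a smooth program. Let $F$ be the product of those arguments whose germs at $p_\ell$ are nonzero. Then $F$ has nonzero germ. Shrink $\Omega_\ell$ so that the other arguments vanish on it.

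*New coordinates.* The *leading leaf* of a node is reached by always descending to the $y$-child. By (2), the value of a node of height $\ell$ is a positive constant times its leading leaf, plus a polynomial in its other leaves. We may therefore use the values of these nodes as coordinates in place of their leading leaves. A smooth program of size $O(n)$ and depth $O(h)$ recovers the old coordinates.

*Choosing selections.* Consider a node of height $\ell+1$. For each of its selections, take the hypersurface on which the resulting polynomial equals $\kappa_{\ell+1}$. By (3), all these hypersurfaces pass through $p_\ell$.

They form a family as in Theorem 3.1. Indeed, put $t_i=c_{r+i}/\kappa_\ell$. The choices for $\bar b$, for $\bar a$ and for $c_1,\dots,c_r$ give $2^r$ distinct polynomials $\beta$, $\gamma$ and $\alpha$, respectively. The remaining choices give the subset $A$.

Theorem 3.1 now gives a selection on whose hypersurface $F$ has nonzero germ. Restrict $F$ to it by solving for $y$, and repeat for every node of height $\ell+1$. Different nodes involve disjoint coordinates, so together these substitutions add size $O(n)$ and depth $O(1)$. Thus Theorem 3.1 applies each time if $C_1$ is large enough.

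*Choosing the point.* We obtain a manifold $W$ through $p_\ell$ on which $F$ has nonzero germ. All coordinates of type $a_i,b_i,c_i$ are free on $W$ and equal $\kappa_\ell$ at $p_\ell$. Require each of them to be above $\kappa_\ell$ if it was selected and below $\kappa_\ell$ otherwise. This defines an open subset of $W$ with $p_\ell$ in its closure.

By analyticity, this subset contains a point $p_{\ell+1}\in\Omega_\ell$ where $F\ne0$. A small neighborhood $\Omega_{\ell+1}$ of that point satisfies (1)–(3), completing the induction.

The program's answer is constant on $\Omega_h$. But the root has value $\kappa_h$ at $p_h$ and is strictly increasing in its leading leaf. Hence both correct answers occur on open subsets of $\Omega_h$. ∎

**Corollary 4.3.** *A transformer with fewer than $h$ layers that solves $\mathsf{plan}_{r,h}$ on all rational inputs has size $2^{\Omega(r/h)}=2^{\Omega(n^{1/h}/h)}$. For $r=h^3$ and large $n$, polynomial size therefore requires at least $h=\Theta(\log n/\log\log n)$ layers.*

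*Proof.* Combine Lemma 2.5 and Theorem 4.2. For $r=h^3$ we have $\log n=\Theta(h\log h)$, so $2^{\Omega(h^2)}$ is superpolynomial in $n$. ∎

### 4.3 A matching construction

**Proposition 4.4.** *A transformer with $h$ layers and size $O(n^2)$ solves $\mathsf{plan}_{r,h}$. If product units may have only two factors, $O(\log n)$ layers suffice.*

*Proof.* Use one-hot position vectors and no layer normalization. In the first layer, head $j$ gives score 1 to position $j$ and score 0 to the others. On inputs $z_1,\dots,z_n$, its output at the last position is
$$\frac{(e-1)z_j+\sum_iz_i}{n-1+e}.$$
These $n$ numbers are an invertible linear image of the input.

The FFNN of layer $\ell$ writes the values of all nodes of height $\ell$ into fresh coordinates, using one round. With two-factor products, each height takes $O(\log(4r+2))$ layers. ∎

Taking $h=L+1$ separates $L+1$ layers from $L$ layers exponentially.

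## 5 Symmetric functions

A transformer that must work at every length is forced to be exact on letter frequencies. This transfers the hierarchy to finite alphabets.

Let $\Lambda_{r,h}$ be the following symmetric language over $\{0,1,\dots,n\}$. A nonempty string $w$ belongs to it if the root in Definition 4.1 exceeds $\kappa_h$ when leaf $i$ holds $n\cdot\#_i(w)/|w|$. Call a transformer *position-free* if it has a word embedding but no position encoding, mask or added tokens. Its size does not count positions.

**Corollary 5.1.** *A position-free transformer with $h$ layers and size $O(n^2)$ recognizes $\Lambda_{r,h}$. If one with fewer than $h$ layers and size $S\ge n$ does, then $S\ge2^{\Omega(n^{1/h}/h)}$.*

*Proof.* For the upper bound, compute the frequencies by uniform attention and continue as in Proposition 4.4.

For the lower bound, note that positions with the same symbol hold the same vector in every layer. On strings ending in $0$, the output is thus computed from the frequencies by a program of size $S^{O(1)}$ and depth $O(h)$ with fewer than $h$ rounds. Every rational point of $(0,1)^n$ arises from such a string. Apply Theorem 4.2. ∎

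## 6 Bit chasing

### 6.1 A nearly linear depth bound

The next task reads bits of a real number repeatedly. Each reading determines the number to be read next.

**Definition 6.1.** The inputs of $\mathsf{chase}_{r,h}$ are reals $t_1,\dots,t_r$ and a list of $5h+1$ real registers, so $n=r+5h+1$. Perform $h$ stages of the following form.

1. Remove the first five registers and call them $x,a,b,u,v$.
2. Read the first $20rh$ binary digits of $u/v$, taking them all to be zero unless $0<u<v$.
3. Give each remaining register $y$ its own block of $4r$ digits. Interpret the block as integers $i,j,l\in\{0,\dots,2^r-1\}$ and a set $A\subseteq[r]$, and update
$$y\leftarrow y+ib+(x+ja)\,l\,t^A.$$

Accept if the last register is positive.

Digits can be read by doubling and subtracting. The task therefore takes $O(rh^2)$ arithmetic operations and comparisons, which is $O(n^3)$.

**Theorem 6.2.** *Theorem 4.2 also holds for $\mathsf{chase}_{r,h}$.*

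*Proof.* Follow the proof of Theorem 4.2, with conditions (2) and (3) replaced as follows: the first $\ell$ stages read fixed digits on $\Omega_\ell$, and all registers remaining after them are zero at $p_\ell$. Start with all registers zero and all $t_i=1$.

With its digits fixed, a stage is a triangular polynomial change of coordinates. Its inverse has depth $O(1)$ and size $O(rh)$. So we may take the remaining registers, the removed registers and the $t_i$ as coordinates, at a cost of depth $O(h)$ and size $O(n^3)$.

Define $F$ as before. For each register $y$ updated in stage $\ell+1$, the hypersurfaces on which its new value is zero form a family (1) through $p_\ell$. Choose the blocks of digits one at a time by Theorem 3.1, solving for $y$ each time. No substitution involves another updated register, so together they add constant depth.

The coordinates $u,v$ are free on the resulting manifold. They give the chosen digits on an open cone with vertex $u=v=0$. Choose $p_{\ell+1}\in\Omega_\ell$ on the manifold, with $(u,v)$ in this cone and $F\ne0$.

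At the end, the answer is constant on $\Omega_h$, while the last register is a coordinate that vanishes at $p_h$. ∎

**Corollary 6.3.** *Let $r=\lceil h\log^2h\rceil$. A polynomial-size transformer solving $\mathsf{chase}_{r,h}$ has $\Omega(n/\log^2n)$ layers. If it has $L$ layers and first generates $T$ tokens greedily from a vocabulary of polynomial size, then $(T+1)(L+1)=\Omega(n/\log^2n)$.*

*Proof.* Selecting the highest-scoring token takes one round. If $(T+1)(L+1)<h$, the whole computation is a program of polynomial size and depth $O(h)$ with fewer than $h$ rounds. Theorem 6.2 requires size $2^{\Omega(\log^2h)}$, and $h=\Theta(n/\log^2n)$. The first claim is the case $T=0$. ∎

### 6.2 Discussion

Like the static bit-indexing bound of Dooley et al. (2026), our results concern exact decisions. They show errors on an open set, but that set can be very small and depends on the weights. They give no bound when the weights may be chosen separately for each input precision.

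Corollary 5.1 does not allow position encodings. We also do not improve the VC dimension bounds of Dooley et al., or determine the alphabet size at which some symmetric function becomes inexpressible non-uniformly.

## 7 Future research

The product $t^A$ in Theorem 3.1 is essential to our proof. The hyperplanes $y=\sum_{i\in A}t_i$ are all zero sets of elements of one $(r+1)$-dimensional space, so the Wronskian step fails for them. Purely additive tasks, such as subset sum, are therefore not covered. For the same reason, we cannot allow logarithm gates.

It would also be useful to bound the measure of the set on which a shallow transformer errs in terms of the magnitudes of its weights.

## A Lines that split a cover in half

Stein (1989) and Vistoli (1993) bound the number of reducible members of a pencil. We need a bound independent of the degree of the cover. This is possible because we count only members that split into two equal halves.

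**Lemma A.1.** *Let $\varphi\colon X\to\mathbb P^2$ be a finite morphism of degree $N\ge16$ from a normal projective complex surface. Let $H$ be the pullback of a line and $R$ the ramification divisor. Suppose that $R\cdot H\le\rho N$, where $\rho\ge1$. Let $O\in\mathbb P^2$ have at least $N/2$ preimages at which $\varphi$ is étale.*

*Call a line **split** if its pullback is a sum of two distinct prime divisors, each of degree $N/2$ over the line. Then at most $1000\rho^2$ lines through $O$ are split.*

*Proof.* Blow up $O$, normalize the result in the function field of $X$, and let $Y$ be the minimal resolution. The lines through $O$ define a fibration $Y\to\mathbb P^1$.

The étale preimages of $O$ give disjoint sections $E_1,\dots,E_m$, with $m\ge N/2$, $E_i^2=-1$ and $E_i\cdot H=0$. Since there is a section, the fibers are connected. Let $g$ be their genus.

*Each split fiber has large Euler defect.* Let $F$ be the fiber over a split line. It consists of two components $\Gamma,\Gamma'$ of multiplicity one, together with exceptional curves of the resolution.

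Put $Z=2\Gamma-F$. Then $Z\cdot H=0$, $Z\cdot E_i=\pm1$ and $Z^2=4\Gamma^2$. The Hodge index theorem, applied to $Z+\sum_i(Z\cdot E_i)E_i$, gives $4\Gamma^2+m\le0$. Hence
$$\sigma:=-\Gamma^2\ge N/8\ge2.$$

The same holds for $\Gamma'$. Minimality of the resolution now shows that $F$ contains no $(-1)$-curve. In particular $g\ge1$, because a reducible fiber of genus zero contains such a curve.

Let $F_0$ be the reduced fiber and put $\nu=\Gamma\cdot(F_0-\Gamma)$. At a singular point of $F_0$ with delta invariant $\delta$ and $b$ branches, the Milnor number is $2\delta-b+1\ge\delta$. So the sum $\mu$ of the Milnor numbers is at least $\nu$.

The identity $e(F_0)=2\chi(\mathcal O_{F_0})+\mu$ and adjunction give
$$e(F)-(2-2g)=K_Y\cdot(F-F_0)-F_0^2+\mu.$$
The first term on the right is nonnegative, since $F-F_0$ is effective and supported on exceptional curves of a minimal resolution.

Zariski's lemma gives $F_0^2\le0$ and $(F_0-\Gamma)^2\le0$. Since $F_0\cdot\Gamma=\nu-\sigma$, the second inequality says $-F_0^2\ge\sigma-2\nu$. Therefore
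$$e(F)-(2-2g)\ \ge\ \max(\nu,\sigma-\nu)\ \ge\ N/16.\tag{2}$$

*The total defect is small.* Let $\Lambda$ be the preimage of a general line. It is smooth and irreducible. By Riemann–Hurwitz, its genus $g_0$ satisfies $2g_0-2=R\cdot H-2N$. Thus $g_0\le\rho N$ and $K_Y\cdot\Lambda\le\rho N$.

The general fiber is the normalization of the preimage in $X$ of a general line through $O$. That preimage has arithmetic genus $g_0$, so $g\le\rho N$.

For $i\ge0$, the restriction of $K_Y-i\Lambda$ to $\Lambda$ has at most $\rho N+1$ independent sections. For $i>\rho$, the divisor $K_Y-i\Lambda$ has no sections, since it meets the nef divisor $\Lambda$ negatively. Restricting successively gives
$$\chi(\mathcal O_Y)-1\le h^0(K_Y)\le(\rho+1)(\rho N+1)\le4\rho^2N.$$

Finally, contract $(-1)$-curves in fibers until none remain. This changes neither $\chi(\mathcal O_Y)$ nor the split fibers. By Theorem 2.4, the defects sum to at most $60\rho^2N$. By (2), at most $960\rho^2$ fibers are split. ∎

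## B Proof of Theorem 3.1

Put $M=2^r$ and $D=S^\Delta$. Suppose that $F$ vanishes near $p$ on every hypersurface (1). We derive a contradiction when $M$ exceeds a fixed power of $SD$.

### B.1 Setup

Let $u_1,\dots,u_q$ be the arguments of the exponential gates, in topological order. For a node $g$, let $g(z;\eta)$ be its value on input $z$ when the $j$-th exponential gate is made to output $e^{\eta_j}$. Thus $g(z;u(z))=g(z)$.

Choose an open ball $B$ around $u(p)$ and an open box $\Omega$ around $p$ so that $u(\Omega)\subseteq B$ and every $g(z;\eta)$ is analytic on $\Omega\times B$. Shrink the sides of $\Omega$ other than the $y$-side until every hypersurface (1) is a graph over those sides lying inside $\Omega$. By analytic continuation, $F$ vanishes on all these graphs.

Now fix $\bar s$ at a generic value in the box. Then $F$ remains nonzero, and $\mathcal A,\mathcal B,\mathcal G$ become sets of $M$ real numbers. From now on, $\Omega$ is a box with coordinates $z=(x,y,t)$, and $V$ ranges over the finitely many graphs (1).

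### B.2 Freezing the exponentials

**Claim.** *Suppose that every rational linear combination of $u_1,\dots,u_j$ that is constant on $V$ is constant on $\Omega$. Let $g$ be an affine combination of nodes that use only the first $j$ exponential gates. If $g$ vanishes on $V$, then $g(z;u(z'))=0$ for all $z\in V$ and $z'\in\Omega$.*

*Proof.* Choose $I\subseteq[j]$ so that $(u_i)_{i\in I}$ is a basis of the rational span of $u_1,\dots,u_j$ modulo constants. By hypothesis, these functions remain independent on $V$.

Let $v_1,\dots,v_d$ be the coordinates $(x,t)$ on $V$. Choose reals $\theta_a$ so that the $\theta_av_a$ and the $u_i$, $i\in I$, are jointly independent over $\mathbb Q$ modulo constants. Each choice excludes only countably many values.

By Theorem 2.2, these functions and their exponentials generate a field of transcendence degree at least $2d+|I|$. All of them are algebraic over the field generated by the $2d+|I|$ functions $v_a$, $e^{\theta_av_a}$ and $e^{u_i}$. Hence the $e^{u_i}|_V$, $i\in I$, are algebraically independent over $\mathbb C(x,t)$.

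Let $P\subseteq\mathbb R^j$ be the affine space defined by the rational relations modulo constants among $u_1,\dots,u_j$ on $\Omega$. Let $B'$ be its intersection with the projection of $B$. On the connected set $V\times B'$, the function $g(z;\eta)$ is analytic, and it is algebraic in the coordinates $x$, $t$ and $(e^{\eta_i})_{i\in I}$.

If this function were nonzero, the constant term of its minimal equation would give a nonzero polynomial in those coordinates that vanishes wherever it does. But the function vanishes at $(z,u(z))$ for every $z\in V$. This contradicts the independence just proved. ∎

Choose $z'\in\Omega$ with $F(z')\ne0$ and with the following property. Whenever a rational combination $u^*$ of the $u_j$ is nonconstant on $\Omega$ but has a constant value $\theta$ on some $V$, we have $u^*(z')\ne\theta$. Only a null set of points is excluded.

Write $\hat g(z)=g(z;u(z'))$, so that $\hat g(z')=g(z')$. Let
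$$U=\operatorname{span}_{\mathbb C}(1,\hat F,\hat u_1,\dots,\hat u_q),\qquad m=\dim U\le S+2.$$
We claim that
$$\text{on every }V\text{, some nonzero element of }U\text{ vanishes.}\tag{3}$$

If the hypothesis of the Claim holds for $j=q$, take $\hat F$. Otherwise, let $j$ be the first index at which it fails, witnessed by $u^*=\theta$ on $V$. The function $u^*-\theta$ uses only the first $j-1$ exponential gates. By the Claim, $\hat u^*-\theta$ vanishes on $V$, and it is nonzero at $z'$. This proves (3).

### B.3 Removing the square roots

Let $k$ be an algebraic closure of $\mathbb C(t)$. It is isomorphic to $\mathbb C$ as a field, so Lemma A.1 applies over $k$. Each $V$ defines a line $\ell_V$ in the $(x,y)$-plane over $k$. Embed the field generated by the frozen nodes over $\mathbb C(x,y,t)$ in an algebraic closure of $k(x,y)$.

*Degrees.* Say that an element has *degree at most $d$* if it is integral over $k[x,y]$ and its poles are bounded by $d$ times the pullback of the line at infinity.

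Every frozen node is a quotient of two elements of degree at most $D$. Indeed, an affine combination or product multiplies the degree bound by at most $S$. A reciprocal preserves the bound, and so does $\sqrt{a/b}=\sqrt{ab}/b$.

*The tower.* Build fields
$$K_0=k(x,y),\qquad K_j=K_{j-1}(w_j),\qquad K=K_s,$$
with $s\le S+3$, as follows. First adjoin square roots of three generic polynomials of degree one. Then adjoin the elements $\sqrt{ab}$ above in order, skipping those already present. Each extension is quadratic, each $w_j$ has degree at most $D$, and $U\subseteq K$.

Let $X_j$ be the normalization of $\mathbb P^2$ in $K_j$. The ramification divisor of the $j$-th step is bounded by the zero divisor of $w_j$, viewed as a section of degree $D$. Adding over the tower shows that $X_j$ satisfies the ramification bound of Lemma A.1 with $N=2^j$ and $\rho=sD$.

*A good base point.* Let $P_j\in k[x,y]$ be the norm of $w_j^2$ from $K_{j-1}$. It is nonzero and has degree at most $2^jD$.

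For a point $O$ of the affine plane, $w_j^2$ vanishes at no more than $\operatorname{mult}_OP_j$ étale preimages of $O$ in $X_{j-1}$. This is because, locally at $O$, each such preimage contributes a vanishing factor to the norm. Every other étale preimage has two étale preimages in $X_j$.

So the number of étale preimages of $O$ in $X_j$, divided by $2^j$, is at least
$$1-\sum_{i=1}^s2^{1-i}\operatorname{mult}_OP_i.$$
Apply Lemma 2.3 with $T=(-\mathcal G)\cup(-\mathcal B)$. The average of the sum above over the $M^2$ points $O=(-\gamma,-\beta)$ is at most $4sD/M$, which is at most $1/2$.

Fix $\beta,\gamma$ for which the sum is at most $1/2$. Then $O$ satisfies the hypothesis of Lemma A.1 for every $X_j$ with $j\ge4$. From now on we consider only the $V$ with these values of $\beta,\gamma$. Their lines all pass through $O$.

*Inert lines.* Call a line *inert* in $K_j$ if exactly one prime divisor lies over it and that divisor is unramified. Every $\ell_V$ is inert in $K_3$, since the three generic polynomials have distinct simple zeros on it.

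Suppose that $\ell_V$ is inert in $K_{j-1}$ but not in $K_j$. There are two cases.

- It ramifies. Then the $2^{j-1}$-th power of its equation divides $P_j$, which happens for at most $2D$ lines.
- It is split in the sense of Lemma A.1, which happens for at most $1000(sD)^2$ lines through $O$.

Thus at most
$$s\bigl(2D+1000(sD)^2\bigr)\tag{4}$$
of our lines fail to be inert in $K$.

*Traces.* Choose a basis of $U$ from its spanning set, and let $Q$ be the product of the denominators of its members. Let $\omega_1,\omega_2,\dots$ be the $2^s$ squarefree monomials in the $w_j$. With a new variable $\zeta$, define
$$\tau(f)=\sum_i\zeta^i\operatorname{Tr}_{K/K_0}(\omega_iQf)\qquad(f\in U).$$

This map is $\mathbb C$-linear. It is injective because the $\omega_i$ are a basis of $K$ over $K_0$ and the trace form is nondegenerate. Its values are polynomials of degree at most $D'=(m+s)D$ in $x,y$.

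Order of vanishing along $V$ is a valuation on the field of the frozen nodes. Any extension of it to $K$ lies over $\ell_V$. If $\ell_V$ is inert, this is the only valuation over $\ell_V$, so the trace of an element of positive valuation vanishes on $\ell_V$. Together with (3), this gives:
$$\text{on every inert }\ell_V\text{, some nonzero element of }\tau(U)\text{ vanishes.}\tag{5}$$

### B.4 The Wronskian

Put $\xi=x+\gamma$ and $Z=-(y+\beta)/\xi$. Our lines become $Z=\alpha t^A$. A basis $f_1,\dots,f_m$ of $\tau(U)$ consists of polynomials in $Z$ of degree at most $D'$ over the field $k'=k(\xi,\zeta)$.

Choose reals $\lambda_1,\dots,\lambda_{r+2}$ that are linearly independent over $\mathbb Q$. Let $\lambda$ be an indeterminate constant, and define the derivation
$$\partial=\sum_{i=1}^r\lambda_it_i\partial_{t_i}+\lambda_{r+1}\xi\partial_\xi+\lambda_{r+2}\zeta\partial_\zeta+\lambda Z\partial_Z.$$
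Its Wronskian
$$W(Z,\lambda)=\det\bigl(\partial^{i-1}f_j\bigr)_{i,j\in[m]}\in k'[Z,\lambda]$$
has degree at most $mD'$ in $Z$ and at most $m^2$ in $\lambda$.

The polynomial $W$ is nonzero. To see this, give $\lambda$ a real value rationally independent of the $\lambda_i$. Distinct monomials are then eigenvectors of $\partial$ with distinct eigenvalues. So the only rational functions killed by $\partial$ are constants, and the same holds in algebraic extensions. The Wronskian of elements that are linearly independent over the constants is nonzero.

The $M$ numbers $\lambda_A=\sum_{i\in A}\lambda_i$ are distinct. Since $M>m^2$, we can fix $A$ with $W(Z,\lambda_A)\ne0$. Then $W(\alpha t^A,\lambda_A)=0$ for at most $mD'$ values of $\alpha$.

For $C_0$ large enough, $M$ exceeds the sum of $mD'$ and (4). Hence some $\alpha\in\mathcal A$ gives an inert line with $W(\alpha t^A,\lambda_A)\ne0$.

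Because $\partial(\alpha t^A)=\lambda_A\alpha t^A$, the element $W(\alpha t^A,\lambda_A)$ is the Wronskian of $f_1(\alpha t^A),\dots,f_m(\alpha t^A)$. These are therefore linearly independent over $\mathbb C$. So no nonzero element of $\tau(U)$ vanishes on this inert line, contradicting (5). ∎
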